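# Sum-Up Rounding with Vanishing Constraints: Exact Constants, and Polylogarithmic Error for Boundedly Many Activations per Mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-up rounding converts a relaxed control with $M$ modes into a binary one in a single forward pass. Under vanishing constraints it may use only the admissible modes on each grid interval. Manns, Kirches and Lenders bounded its integrated error by $\lfloor M/2\rfloor$ times the mesh size. We replace this constant, on arbitrary grids, by bounds that depend on how the admissible sets vary.

If each mode becomes admissible at most $\sigma$ times, the constant is $O(\sigma\log^3M)$. A damped variant achieves $O(\log^2M+\sqrt\sigma\log^{3/2}M)$ for $\sigma\le M^2$. For $\sigma\le M^\vartheta$ with fixed $\vartheta<2$, no deterministic causal rule achieves a better order. We also determine the exact constant when at most $r$ modes are excluded at a time, which includes the conjectured value $(M-1)/2$. Finally, we determine the order of the constant when the number of changes of the admissible set is limited. In these last two settings, the matching lower bounds hold for all deterministic causal rules.

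*2020 Mathematics Subject Classification.* 90C59, 49M25, 68W27.

## 1. Introduction

Mixed-integer optimal control problems ask for a control that selects one of finitely many modes $v_1,\dots,v_M$ at each time. A standard method solves a convexified relaxation and rounds the result on a grid [14]. For a mixed state-control constraint $c(x,v)\ge0$, the relaxation studied in [8, 12] is

$$
\text{(RC)}\qquad
\begin{aligned}
\min_{x,\alpha}\ & j(x)\\
\text{s.t. }\ &\dot x=\textstyle\sum_{i=1}^M\alpha_if(x,v_i),\quad x(0)=x_0,\\
&\alpha\ge0,\quad\textstyle\sum_{i=1}^M\alpha_i=1,\\
&\alpha_i\,c(x,v_i)\ge0\quad(1\le i\le M),
\end{aligned}
$$

with the constraints imposed almost everywhere on $[0,T]$. Given a grid of mesh size $\bar\Delta$, one seeks a binary control $\omega$ with

$$
\sup_{t\in[0,T]}\Big\|\int_0^t\big(\alpha(s)-\omega(s)\big)\,\mathrm ds\Big\|_\infty\le C\bar\Delta. \tag{P}
$$

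To keep the constraint violation small, the algorithm SUR-SOS-VC of [8] selects on each interval only modes that $\alpha$ uses there. The following result is our starting point.

**Proposition 1.1** (Manns, Kirches and Lenders [12, Theorem 3.4])**.** *On every grid, SUR-SOS-VC satisfies (P) with $C=\lfloor M/2\rfloor$.*

The value $(M-1)/2$ is conjectured in [12]. On equidistant grids the rounding problem is a form of the online carpool problem [1, 7]. There, Coppersmith et al. [5] showed that the optimal deterministic constant is $(M-1)/2$, and that it is $\sum_{k=2}^M1/k$ when all modes are always admissible. Recently, Bansal, Prabhu, Singla and Sundaram [2] proved the bound $O(\min\{N^{1/3},M\})$ for $N$ intervals of arbitrary lengths, each shared equally by two modes.

Smaller constants are possible if all of $\alpha$ is known in advance. One can then take $C=1$ on equidistant grids [4, 16]; see [3, 11] for other grids. Randomized rules are studied in [1, 10]. We consider deterministic rules that, like sum-up rounding, do not look ahead. Under vanishing constraints, the above bounds for such rules are linear in $M$ as soon as the grid has $M^3$ intervals.

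### 1.1. Contributions

We show that linear growth requires admissible sets that keep changing and exclude many modes. All our upper bounds hold on arbitrary grids.

First, suppose that each mode becomes admissible at most $\sigma$ times. Then sum-up rounding satisfies (P) with $C=O(\sigma\log^3M)$, regardless of $N$. For $\sigma=1$ the sharp order is $\log^2M$. We introduce a damping step that attains the optimal order
$$\log^2M+\sqrt\sigma\,\log^{3/2}M$$
for $\sigma\le M^\vartheta$ with fixed $\vartheta<2$. The undamped algorithm does not attain this order in general.

Second, we find the exact optimal constant when at most $r$ modes are excluded on each interval. Its extreme cases are the two constants of [5], and the intermediate values are the new part. The case $r=M-1$ confirms the conjecture of [12] on all grids.

Third, we find the optimal order in terms of $M$, $N$, and the number $p$ of periods with a constant admissible set. The case $p=N$ gives the bound of [2], now for arbitrary relaxed controls. The formula resembles the time-backlog trade-off of Kuszmaul and Narayanan [9] for the variable-processor cup game. One round of their game changes each coordinate by at most one, whereas one of our periods may be arbitrarily long.

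### 1.2. Structure of the Article

Section 2 introduces the three parameters, and Section 3 states the results. Section 4 applies them to (RC). The upper bounds are proved in Section 5, and Section 6 constructs inputs for the lower bounds. Section 7 lists open questions.

### 1.3. Notation

Throughout, $M\ge2$. We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$, $H_k=\sum_{j=1}^k1/j$ with $H_0=0$, and $y(S)=\sum_{i\in S}y_i$. The unit vectors are $e_i$. A grid $0=t_0<\dots<t_N=T$ has lengths $h_n=t_n-t_{n-1}$ and mesh size $\bar\Delta=\max_nh_n$. On the $n$-th interval, $\alpha_n$ is the average of $\alpha$, and $\omega=e_{i_n}$. We set
$$
\phi_n=\sum_{k=1}^nh_k(\alpha_k-e_{i_k}),\qquad E=\frac1{\bar\Delta}\max_n\|\phi_n\|_\infty,\qquad L=15(2+\ln M).
$$

## 2. Motivation of the Parameters

An *input* is a sequence $(h_n,\alpha_n,F_n)_{n\in[N]}$ in which $h_n>0$ and $\alpha_n$ is a probability vector supported in the *admissible set* $F_n\subset[M]$. The choice $F_n=\operatorname{supp}\alpha_n$ is that of SUR-SOS-VC. We also allow larger sets, as in [12, Assumption 5.4].

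**Definition 2.1.** An input has

1. *at most $r$ exclusions*, where $0\le r\le M-1$, if $|F_n|\ge M-r$ for all $n$;
2. *at most $p$ phases* if $[N]$ splits into at most $p$ blocks of consecutive indices on each of which $F_n$ is constant;
3. *at most $\sigma$ activations per mode* if each set $\{n:i\in F_n\}$ is a union of at most $\sigma$ blocks of consecutive indices.

In optimal control, one fixes a relaxed solution and refines the grid, so $N$ tends to infinity. The parameters above describe the feasibility of the modes along the relaxed trajectory and need not grow with $N$. The parameter $\sigma$ need not grow with $M$ either, even if all modes become infeasible at different times. Section 4 gives an example.

## 3. Statement of the Results

**Algorithm 3.1** (Sum-up rounding with damping $\eta\ge0$)**.** Start with $y=0\in\mathbb R^M$ and $F_0=\emptyset$. For $n=1,\dots,N$:

1. For each $i\in F_n\setminus F_{n-1}$, replace $y_i$ by $\operatorname{sign}(y_i)\,(|y_i|-\eta\bar\Delta)^+$.
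2. Set $\gamma_n=y+h_n\alpha_n$ and choose $i_n\in\arg\max\{\gamma_{n,i}:i\in F_n\}$.
3. Set $y=\gamma_n-h_ne_{i_n}$.

Ties may be broken arbitrarily. For $\eta=0$ we have $y=\phi_n$ after iteration $n$, and the algorithm is ordinary sum-up rounding. The next theorem therefore applies to SUR-SOS-VC.

Define
$$
C(M,r)=r-\frac{r(r+1)}{2M}+\frac{M-r}{M}\,(H_{M-r}-1).
$$
With $\Lambda=\min\{N,M^3\}$ and $q=\min\{p,\Lambda\}$, define
$$
B(M,N,p)=\ln(2\Lambda)+q^{1/3}\ln^{2/3}(2\Lambda/q).
$$

**Theorem 3.2.** *On every grid, Algorithm 3.1 with $\eta=0$ satisfies (P) with $C=E$, and $E$ is bounded as follows.*

1. *With at most $r$ exclusions, $E\le C(M,r)\le(M-1)/2$.*
2. *With at most $p$ phases, $E\le c_1B(M,N,p)$ for an absolute constant $c_1$.*
3. *With at most $\sigma$ activations per mode, $E\le1+\frac25\sigma L^2\ln M$. If $\sigma=1$, then also $E\le12L\ln(3M)$.*

Damping improves the dependence on $\sigma$.

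**Theorem 3.3.** *Let $\sigma\in\mathbb N$, $R=\ln(3\sigma M)$ and $\eta=\frac25L\min\{\frac1{10},\sqrt{R/\sigma}\}$. On every grid, and for every input with at most $\sigma$ activations per mode, Algorithm 3.1 satisfies (P) with*
$$
C=E\le L\Big(10R+\tfrac75\sqrt{\sigma R}\Big).
$$

Both theorems are proved in Section 5.

A *causal rule* chooses $i_n\in F_n$ as a deterministic function of $(h_k,\alpha_k,F_k)_{k\le n}$. It may be designed for given $M$, $\bar\Delta$ and given parameters of the input class.

**Theorem 3.4.** *Consider inputs with $h_n=1$ and $F_n=\operatorname{supp}\alpha_n$. For every causal rule, the supremum of $E$ is at least*

1. *$C(M,r)$ over inputs of arbitrary length with at most $r$ exclusions;*
2. *$c_2B(M,N,p)$ over inputs of length $N$ with at most $p$ phases;*
3. *$c_\vartheta(\ln^2M+\sqrt\sigma\ln^{3/2}M)$ over inputs of arbitrary length with at most $\sigma$ activations per mode, provided that $1\le\sigma\le M^\vartheta$ and $0\le\vartheta<2$.*

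*For Algorithm 3.1 with $\eta=0$ and any $\sigma\ge1$, the supremum over inputs with at most $\sigma$ activations per mode is also at least $c_3\min\{\sigma,M^{1/4}\}$. Here $c_2,c_3>0$ are absolute, and $c_\vartheta>0$ depends only on $\vartheta$.*

The proof occupies Section 6. Thus Theorem 3.2(1) is exact, and Theorem 3.2(2) has the optimal order. Theorem 3.3 has the optimal order in the range of Theorem 3.4(3), where $R=O(\ln M)$. For $\sigma=\lfloor M^{1/4}\rfloor$, damping lowers the worst-case error from $\Omega(M^{1/4})$ to $O(M^{1/8}\ln^{3/2}M)$.

## 4. An Application to Mixed-Integer Optimal Control

Let $f(\cdot,v_i)$ and $c(\cdot,v_i)$ be globally Lipschitz in the maximum norm, with constants $L_f$ and $L_c$. For a feasible pair $(x,\alpha)$ of (RC), put $f_i=f(x(\cdot),v_i)$ and
$$
A_i=\{t:c(x(t),v_i)\ge0\},\qquad K_x=e^{L_fT}\sum_{i=1}^M\big(\|f_i\|_{L^\infty}+\|\dot f_i\|_{L^1}\big).
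$$

**Corollary 4.1.** *Suppose that each $A_i$ is a union of at most $\sigma$ intervals. On any grid, choose $F_n=\{i:A_i\cap[t_{n-1},t_n]\ne\emptyset\}$. Then Theorems 3.2(3) and 3.3 apply. The state $x_\omega$ of the rounded control satisfies*
$$
\|x_\omega-x\|_{L^\infty}\le K_xE\bar\Delta,\qquad \omega_i\,c(x_\omega,v_i)\ge-L_c\big(K_xE+\|\dot x\|_{L^\infty}\big)\bar\Delta\quad\text{a.e.}
$$

*Proof.* Feasibility gives $\alpha_i=0$ almost everywhere outside $A_i$, so $\operatorname{supp}\alpha_n\subset F_n$. Each interval of $A_i$ meets a block of consecutive grid intervals. Hence there are at most $\sigma$ activations per mode.

The state estimate follows as in [14]. In
$$
x(t)-x_\omega(t)=\int_0^t\sum_i(\alpha_i-\omega_i)f_i\,\mathrm ds+\int_0^t\sum_i\omega_i\big(f(x,v_i)-f(x_\omega,v_i)\big)\,\mathrm ds,
$$
integrate the first term by parts, and apply (P) and Gronwall's inequality. Finally, if $\omega_i(t)=1$, there is $t'\in A_i$ with $|t-t'|\le\bar\Delta$. Comparing $c(x_\omega(t),v_i)$ with $c(x(t'),v_i)\ge0$ gives the last estimate. □

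In the vehicle model of [12, §4], gear $i$ is feasible when the velocity lies in $[x_{\min}(i),x_{\max}(i)]$. If the relaxed velocity has $\sigma$ monotone pieces, each gear is feasible on at most $\sigma$ time intervals, however many gears there are.

## 5. Proof of Theorems 3.2 and 3.3

### 5.1. A Discrete View

Each component of the integral in (P) is monotone on each grid interval. Hence the left side of (P) equals $E\bar\Delta$, as observed in [12, §5.1]. We rescale to $\bar\Delta=1$. We use repeatedly that $\phi_n([M])=0$ and that iteration $n$ changes only coordinates in $F_n$.

### 5.2. Key Ideas

Exponential potentials $\sum_ie^{\lambda y_i}$ are classical in balancing games [15]. They can increase at every step, which leads to bounds that depend on $N$. For the bounds in $\sigma$ we construct a nearby potential that never increases in a rounding step. It increases only when a mode is activated, and then by $O(\lambda^2\ln^2M)$ times the term of that one mode. Since this is of second order in $\lambda$, a small shift of the coordinate pays for it.

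For the bound in $r$ we track sums of largest entries, as in the analysis of cup games [6] and in [2], and apply a discrete maximum principle. For the bound in $p$ we dominate a whole phase by one averaging operator. We then compare a linear and a quadratic quantity, adapting an idea of [9, 13].

### 5.3. A Technical Proposition

**Proposition 5.1.** *Let $\lambda\ne0$ satisfy $\kappa:=|\lambda|L\le1/10$, and put $b=\kappa^2/5$. There are functions $P_F:\mathbb R^M\to\mathbb R$ for $F\subset[M]$, with $P_\emptyset=0$ and $P_F$ depending only on the coordinates in $F$, that have the following properties.*

1. *If $i\notin F$, then $e^{-b+\lambda y_i}\le P_{F\cup\{i\}}(y)-P_F(y)\le e^{b+\lambda y_i}$.*
2. *Let $y'=y+h(a-e_i)$, where $h\ge0$, $i\in F$, and $a$ is a probability vector supported in $F$. If $y'_i\ge y'_j-2$ for all $j\in F$, then $P_F(y')\le P_F(y)$.*

*Proof.* For $t\in\mathbb Z$ define
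$$
\psi_t(x)=e^{\lambda Lt}\big(1+\lambda(x-Lt)\big),\qquad\beta_t=3\lambda^2Le^{\lambda Lt}.
$$
Thus $\psi_t$ is the tangent to $e^{\lambda x}$ at $Lt$. Its slope is strictly increasing in $t$ for either sign of $\lambda$. For a labeling $\ell:F\to\mathbb Z$, let $k_t$ be the number of modes with label $t$, and set
$$
V(y,\ell)=\sum_{i\in F}\psi_{\ell_i}(y_i)+\sum_t\beta_tk_tH_{k_t},\qquad P_F(y)=\sup_\ell V(y,\ell).
$$

We have $(k+1)H_{k+1}-kH_k=1+H_k$. Suppose that we add a mode $i$ with label $t$ to a labeling in which $k\le M-1$ modes carry that label. Then $V$ changes by
$$
\psi_t(y_i)+\beta_t(1+H_k)=e^{\lambda y_i}\,e^{-z}(1+z+\zeta), \tag{5.1}
$$
where $z=\lambda(y_i-Lt)$ and $\zeta=3\lambda^2L(1+H_k)$. Since $1+H_k\le L/15$, we have $0\le\zeta\le b$.

By Lemma A.1, the factor $e^{-z}(1+z+\zeta)$ is always at most $e^b$. For a label with $|y_i-Lt|\le L/2$ it is at least $1-0.14\kappa^2\ge e^{-b}$. This proves (1).

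For $|y_i-Lt|\ge0.9L$ the factor is less than $1-0.14\kappa^2$. Replacing such a label by a nearest one therefore increases $V$ strictly. Hence the supremum is attained, and every maximizer satisfies
$$
|y_i-L\ell_i|<0.9L\qquad(i\in F). \tag{5.2}
$$

To prove (2), let $\ell$ maximize $V(y',\cdot)$. We claim that $i$ carries the largest label. Suppose instead that $t=\max_j\ell_j>\ell_i$. By (5.2) and the hypothesis, $L(t-\ell_i)<1.8L+2<2L$. Thus $\ell_i=t-1$.

Put $k=k_t$, $k'=k_{t-1}$ and $D=\psi_t-\psi_{t-1}$. The affine function $D$ has slope $\lambda e^{\lambda Lt}(1-e^{-\lambda L})$, which lies in $(0,\beta_t/2)$ because $\kappa\le1/10$.

Changing all $k$ labels $t$ to $t-1$ does not increase $V$. Therefore
$$
\sum_{j:\ell_j=t}D(y'_j)+\beta_tkH_k\ \ge\ \beta_{t-1}\sum_{m=k'}^{k'+k-1}(1+H_m)\ \ge\ k\beta_{t-1}(1+H_{k'}).
$$
So some $j$ satisfies
$$
D(y'_j)+\beta_tH_k\ge\beta_{t-1}(1+H_{k'}).
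$$
Changing only the label of $i$ to $t$ does not increase $V$ either, so
$$
D(y'_i)+\beta_t(1+H_k)\le\beta_{t-1}(1+H_{k'-1}).
$$
Subtraction gives $D(y'_j)-D(y'_i)\ge\beta_t$. This contradicts $y'_j-y'_i\le2$ and the bound on the slope. The claim follows.

Consequently $\psi_{\ell_i}$ has the largest slope among the tangents used, and
$$
P_F(y')=V(y,\ell)+h\Big(\sum_{j\in F}a_j\psi'_{\ell_j}-\psi'_{\ell_i}\Big)\le V(y,\ell)\le P_F(y).\qquad\square
$$

### 5.4. Establishing the Bounds in $\sigma$

With $\lambda$ and $b$ as in Proposition 5.1, define
$$
\Pi=e^bP_F(y)+\sum_{i\notin F}e^{\lambda y_i}.
$$
Initially $F=\emptyset$ and $y=0$, so $\Pi=M$. In iteration $n$ we first remove the modes of $F_{n-1}\setminus F_n$ from $F$. We then insert those of $F_n\setminus F_{n-1}$ one at a time, and finally round.

Proposition 5.1(1) shows that $\Pi\ge\sum_{i=1}^Me^{\lambda y_i}$ and that removals do not increase $\Pi$. It also shows that changing $y_i$ to $\hat y_i$ for some $i\notin F$, and then inserting $i$, increases $\Pi$ by at most
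$$
e^{2b+\lambda\hat y_i}-e^{\lambda y_i}. \tag{5.3}
$$

*Proof of Theorem 3.3.* Take $\kappa=\min\{1/10,\sqrt{R/\sigma}\}$ and $\lambda=\pm\kappa/L$, so that $|\lambda|\eta=2b$. Let $y$ be the vector of Algorithm 3.1. After a rounding step, $y_{i_n}\ge y_j-1$ for all $j\in F_n$. By Proposition 5.1(2), the step does not increase $\Pi$.

At an insertion, damping gives $\lambda\hat y_i\le\max\{\lambda y_i-2b,0\}$. Thus (5.3) is at most $e^{2b}\le2$. There are at most $\sigma M$ insertions, so $\Pi\le3\sigma M$ at all times. Using both signs of $\lambda$, we obtain $\|y\|_\infty\le LR/\kappa$.

Each coordinate is damped at most $\sigma$ times, so it differs from the corresponding coordinate of $\phi_n$ by at most $\sigma\eta$. Hence
$$
E\le\frac{LR}\kappa+\frac25\sigma\kappa L\le L\Big(10R+\tfrac75\sqrt{\sigma R}\Big).\qquad\square
$$

*Proof of Theorem 3.2(3).* Take $\lambda=\pm5/(2\sigma L^2)$. Then $\kappa\le1/10$ and $2b=|\lambda|/\sigma$. Let $n_i\in\{0,\dots,\sigma\}$ count the insertions of mode $i$ so far. We evaluate $\Pi$ at the auxiliary vector
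$$
y_i=\phi_i-\operatorname{sign}(\lambda)\,n_i/\sigma,
$$
where $\phi$ is the current deviation.

At an insertion, $\lambda y_i$ falls by $2b$, so (5.3) vanishes. After rounding, $\phi_{n,i_n}\ge\phi_{n,j}-1$ for $j\in F_n$, and any two shifts differ by at most one. Thus Proposition 5.1(2) applies, and $\Pi\le M$ throughout. The two signs of $\lambda$ give $E\le1+(\ln M)/|\lambda|$, which is the first bound.

If $\sigma=1$, each coordinate is zero when it is inserted, so damping has no effect. Theorem 3.3 then gives the second bound. □

### 5.5. Establishing the Exact Bound in $r$

For the rest of Section 5, let $\eta=0$. Define
$$
m_k=\max_{0\le n\le N}\ \max_{|S|=k}\phi_n(S),\qquad\rho_k=\max\{1,k-r\}.
$$
Then $m_k\ge0$, $m_0=m_M=0$ and $E=\max\{m_1,m_{M-1}\}$. The case $j=1$ of the next lemma corresponds to [2, Lemma 3.4].

**Lemma 5.2.** *For $1\le k<M$ and $1\le j\le\rho_k$,*
$$
m_{k+1}-m_k\ge\frac{m_k-m_{k-j}}j-1. \tag{5.4}
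$$

*Proof.* This is clear if $m_k=0$. Otherwise, take the first $n$ at which a set $S$ of size $k$ has $\phi_n(S)=m_k$. The sum over $S$ increased in this step, so $i_n\notin S$ and $S\cap F_n\ne\emptyset$. Hence $|S\cap F_n|\ge\rho_k$. For $G\subset S\cap F_n$ of size $j$, the choice of $i_n$ gives
$$
j\gamma_{n,i_n}\ge\gamma_n(G)=\phi_n(G)\ge m_k-m_{k-j}.
$$
Now use $m_{k+1}\ge\phi_n(S\cup\{i_n\})\ge m_k+\gamma_{n,i_n}-1$. □

*Proof of Theorem 3.2(1).* Define $z\in\mathbb R^M$ by $z([M])=0$ and $z_k-z_{k+1}=1/\rho_k$. Put $\bar m_k=z_1+\dots+z_k$. For $j=\rho_k$ and $l\in[j]$ we have $\rho_{k-j+l}=l$. Therefore
$$
\bar m_k-\bar m_{k-j}-jz_{k+1}=\sum_{l=1}^jl\,(z_{k-j+l}-z_{k-j+l+1})=j.
$$
So $\bar m$ satisfies (5.4) with equality for $j=\rho_k$. The differences $\delta_k=m_k-\bar m_k$ thus obey
$$
(\rho_k+1)\delta_k\le\rho_k\delta_{k+1}+\delta_{k-\rho_k}\qquad(1\le k<M).
$$
The largest index at which $\delta$ is maximal must therefore be $0$ or $M$. As $\delta_0=\delta_M=0$, we get $m_k\le\bar m_k$ for all $k$. Hence $E\le\max\{z_1,-z_M\}$, where
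$$
z_1=\frac1M\sum_{k=1}^{M-1}\frac{M-k}{\rho_k},\qquad-z_M=\frac1M\sum_{k=1}^{M-1}\frac k{\rho_k}.
$$
Since $\rho_k$ is nondecreasing, pairing $k$ with $M-k$ shows that $-z_M\le z_1$. Splitting the first sum at $k=r$ gives $z_1=C(M,r)$. Finally, $\rho_k\ge1$ gives $z_1\le(M-1)/2$. □

### 5.6. Establishing the Bound in $p$

Fix a sign $\mathfrak s\in\{1,-1\}$ and put
$$
u_n(s)=\sum_i(\mathfrak s\phi_{n,i}-s)^+,\qquad D=\max_{n,i}\mathfrak s\phi_{n,i}.
$$

**Lemma 5.3.** *For $s>0$, we have $\frac12\big((D-s)^+\big)^2\le\max_nu_n(s)\le\Lambda/(4s)$.*

*Proof.* By (5.4) with $j=1$, the second differences of $(m_k)$ are at least $-1$. Hence
$$
m_k\ge km_1-\tbinom k2,\qquad m_{M-k}\ge km_{M-1}-\tbinom k2.
$$
For either sign, it follows that $\max_nu_n(s)\ge k(D-s)-\binom k2$ for $k\in[M]$. If $D>s$, the choice $k=\lceil D-s\rceil\le M$ gives the lower bound.

From $\gamma_{n,i_n}\ge\langle\gamma_n,\alpha_n\rangle$ we obtain
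$$
\|\phi_n\|_2^2\le\|\gamma_n\|_2^2-2h_n\langle\gamma_n,\alpha_n\rangle+h_n^2\le\|\phi_{n-1}\|_2^2+1.
$$
Together with Theorem 3.2(1), this gives $\|\phi_n\|_2^2\le\Lambda$. The upper bound follows from $(x-s)^+\le x^2/(4s)$. □

Let $I=\{k_-,\dots,k_+\}\subset\mathbb Z$ and $a\in I$. For $g:I\to\mathbb R$, $a<k<k_+$ and $t=k-a$, define
$$
(\mathcal T_ag)(k)=2^{-t}g(a)+\big(1-(t+1)2^{-t}\big)g(k)+t2^{-t}g(k+1). \tag{5.5}
$$
At all other points of $I$, put $\mathcal T_ag=g$. The coefficients in (5.5) form a probability distribution with mean $k$. Hence $\mathcal T_a$ fixes affine functions, and $\mathcal T_ag\ge g$ for convex $g$. Write $U_n(k)=\sum_i(\phi_{n,i}-k)^+$.

**Lemma 5.4.** *Let $F_n=F$ for $n_0<n\le n_1$. Suppose that $U_{n_0}\le g$ on $I$, and that $U_n(k_\pm)\le g(k_\pm)$ for $n_0<n\le n_1$. Then $U_{n_1}\le\mathcal T_ag$ on $I$ for some $a\in I$.*

*Proof.* Split $U_n=X_n+Y$ into the sums over $F$ and over its complement. The function $Y$ is convex, does not depend on $n$, and satisfies $Y\le g$ on $I$. With $l_n=\lceil\gamma_{n,i_n}\rceil-1$, we have for integers $k$
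$$
X_n(k)\le X_{n-1}(k)\quad(k<l_n),\qquad X_n(k)\le\tfrac12X_n(k-1)\quad(k\ge l_n). \tag{5.6}
$$
In the first case, adding $h_n\alpha_n$ raises the sum by at most $h_n$, and rounding lowers it by exactly $h_n$. In the second case, all entries in $F$ are at most $k+1$, and $(x-k)^+\le\frac12(x-k+1)^+$ for $x\le k+1$.

Let $a$ be the point of $I$ nearest to $\min_nl_n-1$. Throughout the phase, $U_n(k)\le g(k)$ for $k_-\le k\le a$. This holds by assumption at $k_-$, and by (5.6) at the other points. If $a=k_+$, we are done.

Otherwise put $Z=g(a)-Y(a)$, so that $X_n(a)\le Z$ throughout the phase. At a step with minimal $l_n$ we have $l_n\le a+1$, and (5.6) gives
$$
X_n(a+t)\le2^{-t}Z\qquad(t\ge0).
$$
These inequalities persist in all later steps of the phase, by (5.6) and induction on $n$ and then on $t$. For $k=a+t$ with $a<k<k_+$, we conclude that
$$
U_{n_1}(k)\le(\mathcal T_aY)(k)+2^{-t}\big(g(a)-Y(a)\big)\le(\mathcal T_ag)(k).
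$$
The point $k_+$ is covered by the assumption. □

**Lemma 5.5.** *Let $s\in\mathbb Z$ and $\nu\in\mathbb N$. If the steps $n_0<n\le n_1$ form at most $\nu^3$ phases, then*
$$
u_{n_1}(s+8\nu)\le u_{n_0}(s)+\tfrac14\max_{n_0\le n\le n_1}u_n(s).
$$

*Proof.* Put $I=\{k:s\le\mathfrak sk\le s+16\nu\}$, with midpoint $k_0$. Since $\phi_n([M])=0$, we have $U_n(k)=u_n(\mathfrak sk)+A(k)$. Here $A(k)=0$ if $\mathfrak s=1$, and $A(k)=-Mk$ otherwise.

Let $W=\max_{n_0\le n\le n_1}u_n(s)$ and $g_0(k)=(|k-k_0|/(4\nu)-1)^+$. Each $u_n$ is nonincreasing. Therefore $A+u_{n_0}(s)+Wg_0$ dominates $U_{n_0}$ on $I$, and it dominates $U_n$ at the endpoints for $n_0\le n\le n_1$.

The operators $\mathcal T_a$ are linear and preserve affine functions and endpoint values. Applying Lemma 5.4 to each phase gives
$$
U_{n_1}\le A+u_{n_0}(s)+W\,\mathcal T_{a_P}\cdots\mathcal T_{a_1}g_0
$$
with $P\le\nu^3$. Evaluate this at $k_0$ and use Lemma A.2 with $w=4\nu$. □

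*Proof of Theorem 3.2(2).* We may assume $p\le N$. If $p>\Lambda$, then $q=M^3$ and part (1) suffices. So let $p=q\le\Lambda$, and put
$$
\xi=\ln(2\Lambda/p),\qquad\nu=\lceil(p/\xi)^{1/3}\rceil,\qquad K=\lceil p/\nu^3\rceil\le\xi+1.
$$
Divide the phases into $K$ consecutive groups of at most $\nu^3$ phases each. Let $Z_{l,j}$ be the maximum of $u_n(\nu+8\nu j)$ up to the end of group $l$. Then $Z_{0,j}=0$, and Lemmas 5.3 and 5.5 give
$$
Z_{l,0}\le\frac\Lambda{4\nu},\qquad Z_{l,j+1}\le Z_{l-1,j}+\tfrac14Z_{l,j}.
$$
By induction, $Z_{l,j}\le4^l2^{-j}\Lambda/(4\nu)$.

For $j=2K+\lceil(\log_2(\Lambda/\nu^3))^+\rceil$ we get $Z_{K,j}\le\nu^2/4$. Lemma 5.3 now yields $D\le2\nu+8\nu j$. Since $\xi\ge\ln2$ and $\Lambda/\nu^3\le e^{2\xi}$, we have $j=O(\xi)$. Hence $D=O(\xi+p^{1/3}\xi^{2/3})$ for both signs, and $\xi\le\ln(2\Lambda)$. □

## 6. Construction of Worst-Case Inputs

We prove Theorem 3.4 by choosing each step, with $h_n=1$, in response to the earlier decisions. As the rule is deterministic, this defines a fixed input. We write $\phi$ for the current deviation.

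It suffices to arrange $\operatorname{supp}\alpha_n\subset F_n$. Indeed, given a rule and $0<\varepsilon<1$, let a second rule pass to it the vectors
$$
(1-\varepsilon2^{-n})\alpha_n+\frac{\varepsilon2^{-n}}{|F_n|}\sum_{i\in F_n}e_i
$$
and copy its decisions. These vectors have support $F_n$, and the two errors differ by at most $\varepsilon$. Lower bounds for the supremum therefore carry over.

### 6.1. A Building Block

The following is the harmonic strategy known from [5, 6], adapted to an arbitrary starting point.

**Lemma 6.1.** *Let $A\subset[M]$ have size $k$, and let $\mu$ be the mean of $\phi$ on $A$. Whatever the responses, finitely many steps with $F_n=A$ produce an $i\in A$ with $\phi_i\ge\mu+H_k-1$. If the entries on $A$ are initially equal, $k-1$ steps suffice.*

*Proof.* Let $S\subset A$ have size $j\ge2$ and mean $\mu'$. We produce a subset of size $j-1$ with mean at least $\theta=\mu'+1/j$. Iterating from $S=A$ then proves the claim.

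Since $\sum_{i\in S}(\theta-\phi_i)^+\ge1$, there is a probability vector $a$ on $S$ with $a_i\le(\theta-\phi_i)^+$. We present $a$. The mean of $\phi+a$ on $S$ is $\theta$.

- If the response lies outside $S$, discard a smallest entry of $S$.
- If the response is an $i\in S$ with $\phi_i+a_i\le\theta$, discard $i$.
- Otherwise the response $i\in S$ has $\phi_i>\theta$. The mean returns to $\mu'$, and the nonnegative integer $\sum_{l\in S}\lceil(\phi_l-\theta)^+\rceil$ falls by one. We repeat the procedure.

The third case can occur only finitely often. For equal entries it does not occur, and the retained entries stay equal. □

### 6.2. Few Exclusions

*Proof of Theorem 3.4(1).* Let $\mathcal R$ be the closure of the set of deviations reachable with at most $r$ exclusions. We may assume that $\mathcal R$ is bounded.

Let $y\in\mathcal R$, let $|F|\ge M-r$, and let $a$ be a probability vector on $F$. Then $y+a-e_i\in\mathcal R$ for some $i\in F$. To see this, approximate $y$ by reachable points and pass to a subsequence on which the response is constant. We can thus continue from any point of $\mathcal R$ with responses that remain in $\mathcal R$.

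Choose $x\in\mathcal R$ whose decreasing rearrangement is lexicographically largest, and relabel so that $x_1\ge\dots\ge x_M$. No continuation can leave $x_1,\dots,x_{k-1}$ unchanged and make another entry larger than $x_k$.

If $k\le r$ and $x_k-x_{k+1}<1$, take $F=\{k,\dots,M\}$ and raise both entries to $(x_k+x_{k+1}+1)/2>x_k$. One of them is not selected, which is a contradiction. Hence $x_k\le x_1-k+1$ for $k\le r+1$.

Likewise, Lemma 6.1 shows that the mean of $x_{r+1},\dots,x_M$ is at most $x_{r+1}-H_{M-r}+1$. Therefore
$$
0=x([M])\le\sum_{k=1}^r(x_1-k+1)+(M-r)(x_1-r-H_{M-r}+1).
$$
The right side equals $M(x_1-C(M,r))$. □

### 6.3. Few Phases

The construction follows the staged splitting strategy of [1, 9].

*Proof of Theorem 3.4(2).* Let $w\in\mathbb N$, and suppose that $k\ge8w$ modes have a common deviation $x$. We show how to bring at least $k/4$ of them to $x+w/2$.

For these modes put $z_i=2(\phi_i-x)+w\in\mathbb Z$, and call $i$ *interior* if $0<z_i<2w$. While more than $k/4$ modes are interior, more than $k/(8w)\ge1$ of them share a value $z$. Choose the largest possible even number $2m$ of these, so that $2m\ge k/(12w)$. Present the uniform vector on this set for $m$ steps, as one phase.

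A mode selected $s_i$ times moves to $z+1-2s_i\le2w$, and $\sum_is_i=m$. For integers $s\ge0$, convexity gives
$$
\big((z+1-2s)^+\big)^2\ge(z+1)^2-4zs.
$$
So $\sum_i(z_i^+)^2$ rises by at least $2m$. It starts at $kw^2$ and never exceeds $4kw^2$. The process thus stops within $36w^3$ phases and $\frac32kw^2$ steps. At that point at most $k/4$ modes are interior. Since $\sum_iz_i=kw$, at least $k/4$ modes have $z_i=2w$.

Starting with $2w4^K$ modes, we perform $K$ such stages and keep a quarter of the modes each time. This gives $E\ge Kw/2$, using at most $36Kw^3$ phases and $4^{K+1}w^3$ steps. Choose
$$
K=1+\lfloor\log_{64}(\Lambda/q)\rfloor,\qquad w=\big\lfloor(q/(512K))^{1/3}\big\rfloor.
$$
Then $(2w4^K)^3\le\Lambda$ and $36Kw^3\le p$, so enough modes, steps and phases are available. If $w\ge1$, we obtain $E=\Omega(q^{1/3}\ln^{2/3}(2\Lambda/q))$. If $w=0$, then $q<512K$, and this term is $O(\ln(2\Lambda))$.

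Finally, Lemma 6.1 with $k=\min\{M,N+1\}$ gives $E\ge H_k-1=\Omega(\ln(2\Lambda))$ in one phase. We take the better of the two constructions and repeat its last step to reach length $N$. □

### 6.4. Few Activations

To *peel* a set $A=A_k$ of $k$ modes, do the following for $j=k,\dots,2$. Let $\mu_j$ be the mean on $A_j$. It does not change while $F_n=A_j$. Use Lemma 6.1 to obtain $i\in A_j$ with $d_j:=\phi_i-\mu_j\ge H_j-1$, and set $A_{j-1}=A_j\setminus\{i\}$. Each mode is activated once, and
$$
\mu_{j-1}=\mu_j-\frac{d_j}{j-1}. \tag{6.1}
$$

*Proof of Theorem 3.4(3).* Peeling $[M]$ gives
$$
E\ge-\mu_1\ge\sum_{j=2}^M\frac{H_j-1}{j-1}=\tfrac12\ln^2M+O(\ln M),
$$
and the sum is at least $1/2$. This proves the claim for $\sigma\le\ln M$ and for bounded $M$. It remains to force an error of order $\sqrt\sigma\ln^{3/2}M$ when $\sigma\ge\ln M$ and $M$ is large in terms of $\vartheta$.

Set $\varepsilon=(2-\vartheta)/8$, $k=2\lceil M^\varepsilon\rceil$ and $d=H_{k/2}-1=(\varepsilon+o(1))\ln M$. Define
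$$
\lambda=\frac1d\sqrt{\frac{\varepsilon\ln M}\sigma},\qquad D=\frac d{17}\sqrt{\varepsilon\sigma\ln M},\qquad\Psi=\sum_{i=1}^Me^{-\lambda\phi_i}.
$$
Then $\lambda d\le1$ and $e^{\lambda D}=M^{\varepsilon/17}$. We may assume $d\ge7$. By Jensen's inequality, $\Psi\ge M$.

Consider a set $A$ of $k$ modes whose entries lie in an interval of length one and have mean $\mu$. Since $e^z\le1+z+z^2$ for $|z|\le1$, it contributes at most $ke^{-\lambda\mu}(1+\lambda^2)$ to $\Psi$. While peeling it, put
$$
\Theta_j=je^{-\lambda\mu_j}+\sum_{i\in A\setminus A_j}e^{-\lambda\phi_i}.
$$
By (6.1) and $e^z\ge1+z$,
$$
\Theta_{j-1}-\Theta_j\ge e^{-\lambda\mu_j}\big(e^{-\lambda d_j}-1+\lambda d_j\big)\ge0.
$$
The function $e^{-z}-1+z$ increases for $z\ge0$ and is at least $z^2/3$ on $[0,1]$. For $j>k/2$ we have $d_j\ge d$ and $\mu_j\le\mu$. Thus the contribution of $A$ after peeling is
$$
\Theta_1\ge ke^{-\lambda\mu}\big(1+\lambda^2d^2/6\big).
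$$
As $d\ge7$, peeling multiplies the contribution of $A$ by at least $1+\lambda^2d^2/8$.

Suppose now that the rule always keeps $\|\phi\|_\infty<D$. In one *round*, partition $(-D,D)$ into at most $2D+1$ intervals of length at most one. From the modes in each interval, form as many disjoint sets of size $k$ as possible. Peel all these sets one after another. The remaining modes contribute at most
$$
k(2D+1)e^{\lambda D}=O\big(M^{1-2\varepsilon}\ln^{3/2}M\big)\le M/2\le\Psi/2.
$$
Hence a round multiplies $\Psi$ by at least $1+\lambda^2d^2/16\ge e^{\lambda^2d^2/17}$, and it activates each mode at most once.

After $\sigma$ rounds, $\Psi\ge Me^{\sigma\lambda^2d^2/17}=Me^{\lambda D}$. This contradicts $\|\phi\|_\infty<D$. □

### 6.5. The Undamped Algorithm

*Proof of the last claim of Theorem 3.4.* Put $m=\lfloor\min\{\sigma/6,M^{1/4}\}\rfloor$. A single step forces $E\ge1/2$, so we may assume $m\ge3$.

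Each step presents two modes with weight $1/2$ each. Call $2\phi_i$ the *level* of $i$. If the two modes have the same level $l$, they *split* to $l-1$ and $l+1$. If their levels differ by one, the algorithm selects the higher mode, and they *exchange* levels.

Start with a team of $m$ modes. As long as three members share a level, split two of them. Then replace all members, one after another, by previously unused modes at the same levels. The occupied levels always form an integer interval containing $0$.

To replace a member $i$ at level $l>0$, choose members $j_1,\dots,j_{l-1}$ at levels $1,\dots,l-1$. Exchange the new mode successively with $j_1,\dots,j_{l-1},i$. Then exchange $i$ with $j_{l-1},\dots,j_1$. The new mode ends at level $l$, and the helpers regain their levels. Negative levels are treated symmetrically, and level zero needs no steps.

A mode takes part in at most $m$ steps on entering the team and at most $m$ on leaving it. In between, it takes part in at most one split and in at most $4(m-1)$ exchanges as a helper. So it has at most $6m\le\sigma$ activations.

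Each split raises the sum of the squared levels of the team by two, and this sum is at most $m^3$. The process therefore stops after using at most $m+m^4/2\le M$ modes. At the end at least $m/2$ levels are occupied, which gives $E\ge(m-2)/8$. □

## 7. Concluding Remarks

Under vanishing constraints, the error constant of sum-up rounding is polylogarithmic in $M$ on every grid, provided that each mode is activated a bounded number of times. We have not optimized the numerical factors in the bounds involving $p$ and $\sigma$. For moderate $M$, the exact constant $C(M,r)$ is smaller.

Two questions remain open. We have not determined the exact order of the undamped algorithm for $\sigma\ge2$. For $\sigma\le M^{1/4}$, our bounds locate it up to a factor $O(\log^3M)$. We have also not determined the optimal order for $\sigma=M^{2-o(1)}$, where the bound of Theorem 3.3 meets the linear one.

## Appendix A. Elementary Computations

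**Lemma A.1.** *Let $0<\kappa\le1/10$, $b=\kappa^2/5$, $0\le\zeta\le b$ and $\chi=e^{-z}(1+z+\zeta)$. Then*

1. *$\chi\le e^b$ for all $z$;*
2. *$\chi\ge1-0.14\kappa^2\ge e^{-b}$ for $|z|\le\kappa/2$;*
3. *$\chi<1-0.14\kappa^2$ for $|z|\ge0.9\kappa$.*

*Proof.* Claim (1) follows from $1+z+\zeta\le e^{z+\zeta}$. For $|z|\le1/10$,
$$
1-e^{-z}(1+z)=\int_0^zse^{-s}\,\mathrm ds\in[0.45z^2,\,0.56z^2].
$$
Together with $e^{-b}\le1-b+b^2/2$, this gives (2). The function $e^{-z}(1+z+b)$ increases for $z\le-b$ and decreases for $z\ge-b$, and $b<0.9\kappa$. On $|z|\ge0.9\kappa$ it is therefore largest at one of the points $\pm0.9\kappa$. There it is at most $1-0.45\cdot0.81\kappa^2+1.1b=1-0.1445\kappa^2$. □

**Lemma A.2.** *Let $w\in\mathbb N$, $I=\{k_0-2w,\dots,k_0+2w\}$ and $g_0(k)=(|k-k_0|/w-1)^+$. Let $g_j=\mathcal T_{a_j}g_{j-1}$ with arbitrary $a_j\in I$. Then $g_P(k_0)\le2\sqrt{P/w^3}$.*

*Proof.* Let $g$ be convex, and put $\tilde g=\mathcal T_ag$ and $\delta=\tilde g-g\ge0$. Denote the second differences of $g$ and $\tilde g$ at interior points by $\mu$ and $\tilde\mu$. The function $\delta$ vanishes unless $a<k<k_+$. For such $k$ and $t=k-a$, formula (5.5) gives
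$$
\delta(k)=\tfrac12\delta(k-1)+d(k),\qquad d(k):=t2^{-t}\mu(k).
$$
Hence $\delta\ge d$ and $\sum\delta\le2\sum d$. Since $t2^{-t}\le1/2$, we also have
$$
\tilde\mu(k)=\mu(k)-2d(k)+\delta(k+1)\ge0.
$$
At the other interior points $\tilde\mu\ge\mu$. Thus $\tilde g$ is convex.

Let $\mathcal D(g)=\sum_k(g(k+1)-g(k))^2$. Summation by parts, the Cauchy–Schwarz inequality and $\sum_{t\ge1}t2^{-t}=2$ give
$$
\mathcal D(g)-\mathcal D(\tilde g)=\sum\delta\,(\mu+\tilde\mu)\ge\sum d\,\mu\ge\tfrac12\Big(\sum d\Big)^2\ge\tfrac18\Big(\sum\delta\Big)^2.
$$
We sum this over the $P$ steps and use $\mathcal D(g_0)=2/w$. A second application of Cauchy–Schwarz yields $\sum_k(g_P-g_0)(k)\le4\sqrt{P/w}$.

Finally, $g_P\ge g_0$, the function $g_P$ is convex, and $g_0$ vanishes for $|k-k_0|\le w$. Therefore
$$
(2w+1)g_P(k_0)\le\sum_{|k-k_0|\le w}g_P(k)\le4\sqrt{P/w}.\qquad\square
$$
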